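# Necessary and Sufficient Conditions for Exact Sampling from the Tours of a Markov Chain

Claude

*Autonomous unpublished manuscript*

MSC 2020 *subject classifications.* Primary 65C40; secondary 60J22, 60K05, 62L12

Abbreviated title. Exact sampling from tours

Key words and phrases. Bernoulli factory, Burn-in, Minorization condition, Perfect sampling, Regeneration, Split chain, Stopping rule

## Abstract

Suppose that π is the invariant distribution of a Markov chain with an atom. The user can simulate independent tours of the chain, but knows only that the chain belongs to a given class. We characterize the classes that admit an exact sampler for π, and those that admit approximations with any prescribed total variation error. If the mean tour length μ is bounded over the class, the two properties are equivalent. When the state space is countable, or the class is specified through the law of the tour length, approximation is possible if and only if μ is continuous on the class. Exact sampling is then possible if and only if μ also obeys a polynomial bound.

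For classes specified through the tour length, with μ bounded, we also characterize the attainable running times. An exact sampler must wait long enough to see the tours that carry the mass of π. Conversely, every stopping rule that waits this long can be converted into an exact sampler. The conversion increases each moment of order $a<1$ by at most a factor depending on $a$ and the bound on μ. We find the optimal moment exponents for three standard kinds of prior information and for a toy example.

## 1 Introduction

Let π be the invariant distribution of a positive recurrent Markov chain that regenerates at observable times, as happens when a one-step minorization condition is available. The path of the chain splits into independent and identically distributed (iid) *tours* $(X_1,\dots,X_\tau)$. Write $\mu=\mathrm E\tau$, and let $Q_t$ be the law of $X_t$ given $\tau\ge t$. Then

$$\pi=\sum_{t=1}^\infty p_tQ_t,\qquad p_t=\frac{\Pr(\tau\ge t)}{\mu} \tag{1}$$

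(Asmussen, Glynn and Thorisson; 1992; Hobert and Robert; 2004). Hobert, Jones and Robert (2003) estimate the weights from simulated tours and form $\hat\pi=\sum_t\hat p_tQ_t$. They choose the number of tours so that $\Pr(\|\hat\pi-\pi\|<\gamma)\approx1-\alpha$, where $\|\cdot\|$ denotes total variation. No drift condition is needed. However, the calibration is asymptotic and depends on the unknown law of τ, and they ask whether that dependence can be removed.

Behind this lies a problem studied by Asmussen et al. (1992). What must be known about a chain before simulation can remove its initial bias, either exactly or to a guaranteed accuracy? Those authors show that the task is impossible for the class of all positive recurrent chains on a countably infinite space. They give exact samplers for finite chains, Doeblin chains and bounded tours. Blanchet and Meng (2005) and Flegal and Herbei (2012) sample exactly from (1) using a known summable bound on $\Pr(\tau\ge t)$, but their algorithms have infinite expected running time. Lee, Doucet and Łatuszyński (2014) obtain finite expected time when the chain enters its atom from every state with at least a known probability. To our knowledge, no necessary and sufficient condition has been given, and the best possible running times have not been identified.

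We solve the existence problem for an arbitrary class of chains (Theorem 3). Guaranteed approximation is possible precisely when $1/\mu$ can be estimated with guaranteed accuracy. Exact sampling requires one more ingredient, a simulable event whose probability is positive and at most $1/\mu$. That ingredient is automatic if μ is bounded over the class. In that case, *any burn-in method that can guarantee every prescribed accuracy yields an exact sampler.* For countable state spaces, and for classes specified through the law of τ, the two conditions reduce to continuity of μ and a polynomial bound on μ (Theorem 4).

For classes specified through the law of τ, with μ bounded, we also solve the running time problem up to constant factors in the moments of order below one. Let $\omega(u)$ be the fraction of time that the chain spends in the longest fraction $u$ of its tours. A sampler cannot return a state from such a tour without seeing one. This forces the number $N$ of tours that it reads, on a suitable chain with the given law of τ, to satisfy

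$$\mathrm E\,[1-(1-u)^N]\ \ge\ \omega(u)/4\qquad\text{for all }u\in(0,1]. \tag{2}$$

Our main construction shows that there is no other obstacle. Every stopping rule that satisfies (2) throughout the class, however it depends on the data, can be converted into an exact sampler of comparable cost (Corollary 1). Only moments of order below one are at issue, because (2) makes $\mathrm EN$ infinite whenever τ is unbounded.

The conditions in Theorem 4 parallel those of Keane and O'Brien (1994) for Bernoulli factories, which Paes Leme and Schneider (2023) extend to finitely many coins. Here the parameter is infinite-dimensional, the class is arbitrary, and the target weights each observation by an unbounded factor. Approximate algorithms have been converted into exact ones on finite spaces by Jerrum, Valiant and Vazirani (1986) and by Göbel, Liu, Manurangsi and Pappik (2024). Those reductions compute probabilities or counts deterministically, which cannot be done for a chain that is merely observed. The perfect samplers of Kendall (2004) and Connor and Kendall (2007) likewise require couplings of a known kernel.

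Section 2 fixes the model. Section 3 presents the sampler and the matching lower bound. Section 4 treats existence and burn-in, and Section 5 works out running times. Section 6 revisits an example of Hobert et al. (2003). The proofs of the theorems are in the appendices.

## 2 Tours, Procedures and Classes of Chains

Fix a state space $\mathsf X$ with measurable singletons, and a measurable set $A\subset\mathsf X$. By a *chain* we mean a positive Harris recurrent Markov chain on $\mathsf X$ for which $A$ is an accessible atom. A tour starts just after a visit to $A$ and ends with the next visit. We have

$$\pi(B)=\frac1\mu\,\mathrm E\sum_{t=1}^{\tau}I(X_t\in B),\qquad \pi(A)=\frac1\mu . \tag{3}$$

Given a minorization $P(x,\cdot)\ge s(x)\nu(\cdot)$, the chain of interest is the split chain, whose state includes the regeneration indicator (Nummelin; 1984; Mykland, Tierney and Yu; 1995). Let $F$ denote the law of τ, and put $\bar F(t)=\Pr(\tau\ge t)$.

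The user's prior knowledge is a class $\mathcal P$ of chains. A *procedure* reads iid tours one at a time, may use auxiliary random numbers, and halts almost surely for every chain in $\mathcal P$. It may depend on $\mathcal P$ but not on the chain. By convention it reads at least one tour. The number of tours that it reads is a *stopping rule*. Procedures are measurable rules, and we count tours rather than arithmetic operations.

An *exact sampler* is a procedure whose output has law π for every chain in $\mathcal P$. A function $g:\mathcal P\to[0,1]$ is a *coin* if some procedure returns 1 with probability $g$ and 0 otherwise. It is *estimable* if, for all $\gamma,\alpha>0$, some procedure returns $\hat g$ with $\Pr(|\hat g-g|\le\gamma)\ge1-\alpha$ throughout $\mathcal P$.

The prior information used by Hobert et al. (2003), Blanchet and Meng (2005) and Flegal and Herbei (2012) enters only through $F$. Accordingly, a *length model* is the class of all chains on $\mathsf X$ whose length law lies in a given set $\mathcal C$ of distributions on $\mathbb N=\{1,2,\dots\}$ with finite means.

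In a length model we assume that $A$ and its complement are infinite. We may then name some of the states $(\ell,t,i)$, with $\ell\in\{0,1\}$ and $1\le i\le t$, so that such a state lies in $A$ precisely when $i=t$. The *reference chain* of $F$ has tours

$$(0,\tau,1),\ (0,\tau,2),\ \dots,\ (0,\tau,\tau),\qquad\tau\sim F .$$

Unnamed states move as the states in $A$ do. These tours reveal nothing except their lengths.

## 3 Sampling from π

Give each tour an independent Uniform$(0,1)$ tie-breaker ζ. Say that one tour *beats* another if it is longer, or has the same length and a smaller tie-breaker. The *rank* of a tour is

$$U=\bar F(\tau+1)+\zeta\,[\bar F(\tau)-\bar F(\tau+1)] .$$

Ranks are uniform on $(0,1)$, and a tour beats another precisely when its rank is smaller. A procedure can therefore compare ranks, although it cannot compute them. Moreover, $\tau=w(U)$ for the nonincreasing function $w(u)=\#\{t:\bar F(t)>u\}$. The quantity in (2) is

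$$\omega(u)=\omega_F(u)=\frac1\mu\int_0^uw(v)\,dv=\frac1\mu\sum_{t=1}^\infty\min\{u,\bar F(t)\}.$$

Equivalently, $\mu\,\omega(u)$ is the largest value of $\mathrm E[\tau;B]$ over events $B$ of probability $u$. For every $r\in\mathbb N$,

$$\omega(u)\le ru+\sum_{t>r}p_t . \tag{4}$$

Now fix a stopping rule $N$. In a *run*, we execute the rule on fresh tours. Each time it reads a tour, we also draw an independent tour, called a *witness*. A run thus has $N$ steps, each costing two tours. It beats a given tour if one of its witnesses does. The probability that it beats a tour of rank $u$ is

$$\varphi(u)=\mathrm E\,[1-(1-u)^N].$$

Suppose that, for every chain in $\mathcal P$,

$$\varphi(u)\ge c\,\mu\,\omega(u)\qquad\text{for all }u\in(0,1], \tag{5}$$

where for the moment $c>0$ is a known constant. The longest witness of a run will serve as a random envelope for the length-biased tour. Its law is unknown, and (5) compares only tail probabilities, so ordinary accept-reject sampling does not apply. The following subroutine, which we call a *duel* against a tour $y$, overcomes both difficulties. Write $\tau_y$ for the length of $y$, and set $\beta=c\tau_y/8$.

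Algorithm I:

1. With probability $1/(1+\beta)$ go to step 2; otherwise go to step 3.
2. Follow a new run until it beats $y$ or ends. If it beats $y$, the duel is lost. Otherwise return to step 1.
3. Draw a tour $x$. If it beats $y$, return to step 1. If not, go to step 4 with probability $\tau_x/\tau_y$, and otherwise return to step 1.
4. Start runs one after another until one beats $x$, and suspend that run at once. Do this twice.
5. Advance the two suspended runs alternately, setting a run aside once it has beaten $y$. As soon as either ends without beating $y$, return to step 1. If both beat $y$, the duel is won, and $x$ is the prize.

Let ρ be the probability of winning a duel against $y$. We will see that $\rho\le1/5$. We use one published Bernoulli factory. For $\rho<1/4$, independent ρ-coins can be turned into a $2\rho$-coin using at most 38 of them on average (Huber; 2016, Theorem 1).

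Algorithm II:

1. Complete a run, and let $y$ be its witness of smallest rank.
2. Fight a duel against $y$. If it is lost, return to step 1.
3. Draw $J$ with $\Pr(J=j)=2^{-j-1}$ for $j\ge0$. Using further duels against $y$, toss $J$ independent $2\rho$-coins. If any shows 0, return to step 1.
4. Return a uniformly chosen state of the prize won in step 2.

If $c$ is a coin rather than a constant, set $\beta=\tau_y/8$, and use the probability $c\tau_x/\tau_y$ in step 3 of Algorithm I.

**Theorem 1.** *Let $\mathcal P$ be any class of chains. Suppose that a stopping rule $N$ and a strictly positive coin $c$ satisfy (5) throughout $\mathcal P$. Then Algorithm II is an exact sampler. If $c$ is constant, the number $N'$ of tours that it reads satisfies*

$$\mathrm E\,(N')^a\le\frac{C}{a(1-a)^2\,c\mu}\;\mathrm EN^a \tag{6}$$

*for every chain in $\mathcal P$ and every $a\in(0,1)$, where $C$ is an absolute constant.*

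*Proof.* See Appendix A. □

A duel is a form of the Bernoulli race of Dughmi, Hartline, Kleinberg and Niazadeh (2021), and division by means of a power series appears in Nacu and Peres (2005). The new ingredient is the use of two runs in steps 4 and 5 of Algorithm I. They keep the odds of winning bounded, and they make the unknown function φ cancel when we average over $y$.

In a length model, a condition of the form (5) is unavoidable.

**Theorem 2.** *Consider any exact sampler for a length model. Let $N$ be the number of tours that it reads on the reference chain of $F\in\mathcal C$. Then*

$$\mathrm E\min\{1,uN\}\ge\omega_F(u)/2\qquad\text{for all }u\in(0,1].$$

*In particular, (2) holds, and $\mathrm EN=\infty$ if $F$ has unbounded support.*

*Proof.* See Appendix B. □

Taking $c=1/(4M)$ in Theorem 1 gives the characterization of running times.

**Corollary 1.** *Consider a length model with $\mu\le M$ on $\mathcal C$. The running time of any exact sampler on the reference chains is a stopping rule that uses only tour lengths and satisfies (2) throughout $\mathcal C$. Conversely, for any such rule $N$ there is an exact sampler whose running time $N'$ satisfies*

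$$\mathrm E\,(N')^a\le\frac{4CM}{a(1-a)^2\mu}\;\mathrm EN^a$$

*for all chains in the model and all $a\in(0,1)$ simultaneously.*

**Remark 1.** *Counting transitions instead of tours gives the same moment exponents. Let $S\ge N$ be the total length of the tours read. Wald's identity, applied to $N$ truncated at $1/(u\mu)$, gives $\mathrm E\min\{1,uS\}\le2\,\mathrm E\min\{1,u\mu N\}$. Integrating against $u^{-1-a}du$ over $(0,\infty)$ yields $\mathrm ES^a\le2\mu^a\,\mathrm EN^a$ for $0<a<1$.*

## 4 An Application to Burn-in

Say that $\mathcal P$ admits a *certificate* if, for all $\gamma,\alpha>0$, some procedure returns a finitely supported mass function $\hat p$ such that

$$\Pr\Big(\Big\|\sum_t\hat p_tQ_t-\pi\Big\|<\gamma\Big)\ge1-\alpha\qquad\text{for every chain in }\mathcal P .$$

We require $\hat p_t=0$ whenever $p_t=0$. This is the guarantee of Hobert et al. (2003), with an inequality in place of their approximation.

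**Theorem 3.** *For any class $\mathcal P$, the following are equivalent.*

*(i) For every $\gamma>0$, some procedure returns a state whose law is within γ of π for every chain in $\mathcal P$.*

*(ii) $\mathcal P$ admits a certificate.*

*(iii) $1/\mu$ is estimable.*

*An exact sampler exists if and only if these conditions hold and there is a coin $c$ with $0<c\le1/\mu$ throughout $\mathcal P$. In particular, if μ is bounded on $\mathcal P$, each of (i)–(iii) is equivalent to the existence of an exact sampler.*

*Proof.* See Appendix C. □

**Remark 2.** *The theorem and its proof remain valid if procedures may also perform other independently repeatable experiments, such as restarting the chain or running coupled copies. In that case a run consists of generating $N$ and then drawing $N$ witnesses.*

In two settings these conditions can be checked without reference to procedures. In a length model, let $Z=\tau$. If $\mathsf X$ is countable and $\mathcal P$ is arbitrary, let $Z$ be the whole tour. In either case $Z$ takes countably many values. Let $\mathcal C$ be the set of its possible mass functions $q$, with the total variation metric, and regard μ as a function on $\mathcal C$.

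**Theorem 4.** *In either of these two settings, a certificate exists if and only if μ is continuous on $\mathcal C$. An exact sampler exists if and only if μ is continuous on $\mathcal C$ and, for each $q\in\mathcal C$, there are values $z_1,\dots,z_n$, not necessarily distinct, such that*

$$\prod_{i=1}^nq(z_i)>0\qquad\text{and}\qquad\sup_{q'\in\mathcal C}\ \mu(q')\prod_{i=1}^nq'(z_i)<\infty . \tag{7}$$

*Proof.* See Appendix D. □

The necessity of continuity is in the tradition of Bahadur and Savage (1956) and Singh (1963). The sufficiency statement needs no tail bound. For example, an exact sampler exists when the only thing known about the chain is the value of μ.

Theorem 4 contains the finite-state result of Asmussen et al. (1992); see also Lovász and Winkler (1995). Take all irreducible chains on $k$ states, with $A=\{0\}$. Each transition probability is a ratio of probabilities of initial segments of a tour, so μ is continuous. For (7), choose a spanning tree of positive weight directed toward 0. For each of its edges, choose a possible tour that uses the edge. Under any chain in the class, the product of the probabilities of these tours is at most the weight of the tree. By the Markov chain tree theorem, this is at most $k^{k-1}/\mu$.

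We can also answer the question of Hobert et al. (2003). They work in the class of laws with a finite $2+\varepsilon$ moment. Their calibration uses $L_F=\sum_t|B(\Pr(\tau\le t))|$, where $B$ is a Brownian bridge, and they ask whether some member of the class makes $L_F$ stochastically largest. None does, because $L_F\to\infty$ almost surely along geometric laws with growing means. Theorem 4 shows that no other calibration can be valid on this class either, even a sequential one. Indeed, $(1-1/j)F+\delta_{j^2}/j$ converges to $F$ while its mean diverges, where $\delta_t$ is the point mass at $t$.

## 5 Choosing the Number of Tours

By Corollary 1, designing a good sampler for a length model with bounded μ amounts to designing a good stopping rule. We now give an explicit one. For laws on $\mathbb N$, define

$$d(F,G)=\sup_t\Big|\sqrt{\bar F(t)}-\sqrt{\bar G(t)}\Big|,\qquad\varepsilon_n=\sqrt{\log(8n^3)/n}.$$

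Let $F_n$ be the empirical law of the first $n$ tour lengths. Draw ξ with $\Pr(\xi=2^{-k})=2^{-k}$ for $k\in\mathbb N$, and set

$$N=\min\big\{n:\ \omega_G(1/n)\le\xi\ \text{ for every }G\in\mathcal C\text{ with }d(G,F_n)\le\varepsilon_n\big\}. \tag{8}$$

In words, we stop when no law compatible with the data puts more than a fraction ξ of its time in tours too rare to have been seen.

Performance is governed by two local moduli, in the spirit of Donoho and Liu (1991). With KL denoting Kullback–Leibler divergence, let

$$\begin{aligned}
\omega^+_F(n)&=\sup\{\omega_G(1/n):G\in\mathcal C,\ d(F,G)\le2\varepsilon_n\},\\
\omega^-_F(n)&=\sup\{\omega_G(1/n):G\in\mathcal C,\ \mathrm{KL}(F\,\|\,G)\le1/n\}.
\end{aligned}$$

**Theorem 5.** *Consider a length model on which μ is continuous and bounded by $M$. Let $F\in\mathcal C$ and $0<a<1$.*

*(a) Algorithm II, with the rule (8) and $c=1/(4M)$, is an exact sampler. If $\sum_nn^{a-1}\omega_F^+(n)<\infty$, its running time has a finite moment of order $a$ on every chain with length law $F$.*

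*(b) On the reference chain of $F$, the running time $N$ of any exact sampler satisfies $\mathrm E\min\{N,n\}\ge n\,\omega^-_F(n)/8$ for all $n$. Hence $\mathrm EN^a=\infty$ if $\sum_nn^{a-1}\omega^-_F(n)=\infty$.*

*Proof.* See Appendix E. □

We do not claim that the two moduli are comparable for every class. They give the same exponent in the following cases.

**Corollary 2.** *Let $\mathcal C$, $F\in\mathcal C$ and $a^*$ be as in a row of Table 1. The sampler of Theorem 5(a) has finite moments of all orders $a<a^*$ on every chain with length law $F$. Every exact sampler for the length model has an infinite moment of order $a^*$ on the reference chain of $F$.*

Table 1: Optimal Moment Exponents

| Class $\mathcal C$ | Condition on $F$ | $a^*$ |
|---|---|---|
| $\mathrm Ee^{b\tau}\le K$, where $b>0$ | $\mathrm Ee^{b\tau}<K$ | $1$ |
| $\mathrm E\tau^\kappa\le K$, where $\kappa>1$ | $\mathrm E\tau^\kappa<K$ | $1-1/\kappa$ |
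| $\mathrm E\tau=\mu_0$ | $0<\mathrm{Var}\,\tau<\infty$ | $1/2$ |

*Proof.* See Appendix F. □

The first row is the information about τ that geometric drift and minorization conditions supply. No sampler based on that information alone has finite expected running time, even at $F=\delta_1$. A better Bernoulli factory therefore cannot remove this defect from the algorithms of Blanchet and Meng (2005) and Flegal and Herbei (2012). Finite expected time requires further knowledge of the chain, as in Lee et al. (2014).

## 6 A Toy Example

Hobert et al. (2003) study the independence sampler with target Exp(1) and proposal Exp(θ). Take $\theta>1$. A move from $x$ to $y$ is accepted with probability $\min\{1,e^{(\theta-1)(y-x)}\}$. Hence a minorization holds with $s(x)=e^{-(\theta-1)x}$ and $\nu=\mathrm{Exp}(\theta)$. Let $F_\theta$ be the resulting length law. Then

$$\frac1\mu=\int_0^\infty s(x)e^{-x}dx=\frac1\theta,\qquad\Pr(\tau=1)=\frac{\theta}{2\theta-1}.$$

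Suppose the user knows only that the length law is one of the $F_\theta$. The second identity shows that θ, and hence μ, is a continuous function of the length law. So a certificate exists over the whole range $\theta>1$.

No exact sampler exists over that range. Let $\theta\ge2$. With probability $e^{-1}-e^{-2}$, a tour starts in $[1/\theta,2/\theta]$. There $s(x)\ge e^{-2}$, and a proposal is rejected with probability at least $(1-e^{-1/2})(1-e^{-1/4})$. Since rejections do not end a tour, each $\Pr(\tau=t)$ stays bounded away from zero as $\theta\to\infty$. Meanwhile $\mu\to\infty$, so (7) fails.

Now restrict θ to $(1,\Theta]$. Then μ is bounded, and an exact sampler exists. To find its cost, we show that

$$\theta^{-2}u^{1/\theta}\le\omega_{F_\theta}(u)\le u^{1/\theta}\,[3+\log(1/u)]. \tag{9}$$

Define $z$ by $e^{-\theta z}=u$, and put $m=e^{(\theta-1)z}$, so that $um=e^{-z}=u^{1/\theta}$.

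A tour starts above $z$ with probability $u$. The overall acceptance probability at $x$ is at most $\theta s(x)$, so such a tour has mean length at least $m/\theta$. This gives the lower bound in (9).

For the upper bound, the expected time that a tour spends above $z$ is $\mu e^{-z}$. Each visit to $[0,z]$ ends the tour with probability at least $1/m$. On an event of probability $u$, these visits therefore contribute at most

$$\sum_{t\ge1}\min\{u,(1-1/m)^{t-1}\}\le um\,[2+\log(1/u)]$$

to the expected length. Adding the two contributions and dividing by μ proves (9).

Since θ is a continuous function of the length law, (9) gives $\omega^+_{F_\theta}(n)=n^{-1/\theta+o(1)}$. By Theorem 5, a single sampler has finite moments of all orders $a<1/\theta$, at every $\theta\in(1,\Theta]$. On the reference chain, the moment of order $1/\theta$ is infinite for every exact sampler, even if $F_\theta$ is known. Thus ignorance of θ costs nothing in the exponent.

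## Appendices

## A Proof of Theorem 1

Fix a chain, and let $\mathsf T$ be the law of a tour together with its tie-breaker. The function φ is continuous, increasing and concave, with $\varphi(0)=0$ and $\varphi(1)=1$. Condition (5) says that $c\int_0^uw\le\varphi(u)$. Since $w$ is nonincreasing,

$$c\,w(u)\le\varphi(u)/u. \tag{10}$$

A nonnegative nonincreasing function is a mixture of indicators of initial intervals. Hence (5) also gives, for $r\ge0$,

$$c\int_0^1w(u)\min\Big\{1,\frac r{\varphi(u)}\Big\}^2du\le\int_0^1\min\Big\{1,\frac r{\varphi(u)}\Big\}^2d\varphi(u)\le2r. \tag{11}$$

*Exactness.* Let $y$ have rank $v$, and call one pass through Algorithm I a *round*. A round loses the duel with probability $\varphi(v)/(1+\beta)>0$, so every duel ends.

Suppose $x$ has rank $u_x>v$. A run conditioned to beat $x$ also beats $y$ with probability $\varphi(v)/\varphi(u_x)$. Whether $c$ is a constant or a coin, a round therefore wins with prize in $dx$ with probability

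$$\frac1{1+\beta}\,\frac{c\,\tau_x}8\,\Big(\frac{\varphi(v)}{\varphi(u_x)}\Big)^2I(u_x>v)\,\mathsf T(dx).$$

The rounds are iid, so for the duel as a whole,

$$\frac{\Pr(\text{win, prize}\in dx)}{1-\rho}=\frac{c\,\tau_x}8\,\frac{\varphi(v)}{\varphi(u_x)^2}\,I(u_x>v)\,\mathsf T(dx). \tag{12}$$

Integrating and using (11) with $r=\varphi(v)$ gives $\rho/(1-\rho)\le1/4$. Thus $\rho\le1/5$, and the factory applies.

Call one pass through Algorithm II a *trial*. Its step 3 succeeds with probability

$$\sum_{j\ge0}2^{-j-1}(2\rho)^j=\frac1{2(1-\rho)}.$$

Given $v$, a trial therefore reaches step 4 with prize in $dx$ with half the probability (12). The rank of $y$ has distribution function φ, so the unconditional probability is

$$\frac{c\,\tau_x}{16\,\varphi(u_x)^2}\Big(\int_0^{u_x}\varphi(v)\,d\varphi(v)\Big)\mathsf T(dx)=\frac{c}{32}\,\tau_x\,\mathsf T(dx).$$

Each trial succeeds with probability $c\mu/32>0$, and the prize of a successful trial has law $\tau_x\mathsf T(dx)/\mu$. By (3), a uniformly chosen state of that tour has law π.

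*Cost of a duel.* From now on $c$ is constant. We count steps of runs, and count the drawing of $x$ as one step. Define

$$\Phi(v)=\frac{\varphi(v)}v+\int_v^1\frac{\varphi(u)}{u^2}\,du .$$

Let $D$ be the number of steps in a run that is stopped when it beats $y$. Then

$$r_n:=\Pr(D\ge n)=\Pr(N\ge n)(1-v)^{n-1},\qquad\mathrm ED=\sum_nr_n=\frac{\varphi(v)}v .$$

Suppose $x$ has rank $u>v$. Step 4 of Algorithm I takes $2/u$ steps on average, because witnesses are iid. The two selected runs are independent, and each is distributed as a run conditioned to beat $x$. Let $D_1,D_2$ be their values of $D$, and let $S_i$ be the event that run $i$ beats $y$. Then

$$\Pr(D_i\ge n)\le\min\{1,r_n/\varphi(u)\},\qquad\Pr(S_i)=\varphi(v)/\varphi(u).$$

In step 5, one of the two runs is finished after at most $2\min\{D_1,D_2\}$ steps. The other is continued only if the first has beaten $y$. So step 5 takes at most

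$$2\min\{D_1,D_2\}+D_1I(S_2)+D_2I(S_1)$$

steps. The mean cost $h(u)$ of steps 4 and 5 therefore satisfies

$$h(u)\le\frac2u+2\sum_n\min\Big\{1,\frac{r_n}{\varphi(u)}\Big\}^2+\frac2v\Big(\frac{\varphi(v)}{\varphi(u)}\Big)^2 .$$

Apply (10) to the first term and (11) to the others. This gives

$$c\int_v^1w(u)h(u)\,du\le2\int_v^1\frac{\varphi(u)}{u^2}\,du+4\sum_nr_n+\frac{4\varphi(v)}v\le8\,\Phi(v).$$

Also $\beta\le\varphi(v)/(8v)$ by (10). The mean cost of a round is thus

$$\frac1{1+\beta}\Big[\frac{\varphi(v)}v+\beta+\frac c8\int_v^1w(u)h(u)\,du\Big]\le\frac{3\,\Phi(v)}{1+\beta}.$$

The mean number of rounds is at most $(1+\beta)/\varphi(v)$. By Wald's identity, a duel takes at most $3\Phi(v)/\varphi(v)$ steps on average, and hence at most $6\Phi(v)/\varphi(v)$ tours.

*Total cost.* Let $R$ be the number of tours read in a trial. Step 1 reads $2N$ tours. Given $v$, the rest of the trial uses at most $1+38\,\mathrm EJ=39$ duels on average. By Wald's identity, Jensen's inequality and the subadditivity of $t\mapsto t^a$,

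$$\mathrm ER^a\le2\,\mathrm EN^a+234\int_0^1\Big(\frac{\Phi(v)}{\varphi(v)}\Big)^ad\varphi(v).$$

Since $v\Phi(v)/\varphi(v)\ge1$, the integrand is at most $v^{1-a}\Phi(v)/\varphi(v)$. Concavity gives $d\varphi(v)\le\varphi(v)\,dv/v$. The integral is therefore at most

$$\int_0^1\Phi(v)v^{-a}\,dv=\Big(1+\frac1{1-a}\Big)\int_0^1\varphi(u)u^{-1-a}\,du\le\frac{2\,\mathrm EN^a}{a(1-a)^2}.$$

The last step uses $\varphi(u)\le\mathrm E\min\{1,uN\}$ and $\int_0^\infty\min\{1,uN\}u^{-1-a}du=N^a/[a(1-a)]$. Finally, the trials are iid. Subadditivity and Wald's identity give $\mathrm E(N')^a\le32\,\mathrm ER^a/(c\mu)$, which proves (6).

## B Proof of Theorem 2

Fix $u$. Attach tie-breakers, unseen by the sampler, to the tours of the reference chain. Call a tour *red* if its rank is at most $u$. Form a second chain by changing the first coordinate from 0 to 1 throughout each red tour. Colour and length are decided at the start of a tour, so this is a Markov chain with atom $A$. Its length law is $F$, so it belongs to the model. By (3), its invariant law gives mass $\omega(u)$ to the states with first coordinate 1.

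Run the sampler on both chains with the same auxiliary random numbers. On the reference chain, its output has first coordinate 0 almost surely. The two executions coincide unless one of the first $N$ tours is red. The event $\{N\ge i\}$ is independent of the colour of tour $i$. With $n=\lfloor1/u\rfloor$, it follows that

$$\omega(u)\le\Pr(N>n)+u\sum_{i=1}^n\Pr(N\ge i)\le2\,\mathrm E\min\{1,uN\}.$$

Since $1-(1-u)^N\ge(1-e^{-1})\min\{1,uN\}$, we obtain (2). Also $\mathrm EN\ge\omega(u)/(2u)\ge w(u)/(2\mu)$. If $F$ has unbounded support, the right side diverges as $u\downarrow0$.

## C Proof of Theorem 3

Let ξ be as in Section 5, and note that

$$x\le\Pr(\xi<x)\le2x\qquad\text{for }0<x\le1. \tag{13}$$

**Lemma 1.** *Suppose that a stopping rule begins by drawing ξ, and that $\Pr(\omega(1/N)\le\xi\mid\xi)\ge1/2$. Then it satisfies (2).*

*Proof.* By (13), the event $\omega(1/N)\le\xi<\omega(u)$ has probability at least $\omega(u)/2$. On that event $N>1/u$, so $1-(1-u)^N>1/2$. □

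*(ii) implies (i).* Draw $t$ from $\hat p$. Read tours until one has length at least $t$, and return its $t$th state. The law of the output is within $\gamma+\alpha$ of π.

*(i) implies (iii).* Repeat the procedure and record how often its output lies in $A$. This estimates $\pi(A)=1/\mu$.

*(iii) implies (ii).* For each $r$, the quantity

$$g_r=\sum_{t>r}p_t=1-\frac{\mathrm E\min\{\tau,r\}}\mu$$

is estimable, because the truncated mean is the expectation of a bounded variable. Given $\eta,\alpha>0$, perform the following *search*. For $r=1,2,\dots$, estimate $g_r$ to within η, with error probability at most $\alpha2^{-r-1}$. Stop at the first $r$ whose estimate is at most $2\eta$. Since $g_r\to0$, the search halts almost surely. With probability at least $1-\alpha/2$, the selected $r$ has $g_r\le3\eta$.

Take $\eta=\gamma/12$. Read $m$ fresh tours, and let $\hat p_t$ be proportional to $\bar F_m(t)I(t\le r)$. Let $p^{(r)}$ be $p$ conditioned on $\{1,\dots,r\}$. Then $\sum_t|p_t-p_t^{(r)}|=2g_r$. Normalizing two nonnegative sequences with sums at least one at most doubles their $\ell^1$ distance, as in Hobert et al. (2003, Theorem 2). Hence

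$$\sum_t|\hat p_t-p^{(r)}_t|\le2\sum_{t\le r}|\bar F_m(t)-\bar F(t)| .$$

Given $r$, the right side has mean at most $r/\sqrt m$. Choose $m\ge[4r/(\alpha\gamma)]^2$. By Markov's inequality, $\|\hat\pi-\pi\|\le\sum_t|\hat p_t-p_t|<\gamma$ with probability at least $1-\alpha$.

*Exact sampling.* An exact sampler gives (i). The indicator that its output lies in $A$ shows that $1/\mu$ is a coin.

Conversely, assume (iii), and let $c$ be a coin with $0<c\le1/\mu$. Draw ξ and perform the search with $\eta=\xi/6$ and $\alpha=1$. Then keep reading tours until their total number $N$ is at least $2r/\xi$. By (4), $\omega(1/N)\le r/N+g_r\le\xi$ with conditional probability at least $1/2$. Lemma 1 gives $\varphi\ge\omega/4\ge(c/4)\mu\,\omega$. Theorem 1 now applies with the coin $c/4$.

## D Proof of Theorem 4

**Lemma 2.** *For any law $F$ on $\mathbb N$ and any $x>0$, we have $\Pr(d(F_n,F)>x)\le2ne^{-nx^2}$.*

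*Proof.* The count $n\bar F_n(t)$ is the number of the $n$ uniform ranks that lie below $\bar F(t)$. If $d(F_n,F)>x$, then one of the following occurs:

- For some $1\le j\le n$ with $\sqrt{j/n}>x$, at least $j$ ranks lie below $(\sqrt{j/n}-x)^2$.
- For some $0\le j<n$ with $\sqrt{j/n}+x<1$, at most $j$ ranks lie below $(\sqrt{j/n}+x)^2$.

The divergence between Bernoulli laws with parameters $b$ and $b'$ is at least $(\sqrt b-\sqrt{b'})^2$. By Chernoff's bound, each of these events has probability at most $e^{-nx^2}$. There are at most $2n$ of them. □

By Theorem 3, it suffices to prove two equivalences. Estimability of $1/\mu$ is equivalent to continuity, and the existence of the coin $c$ is equivalent to (7).

*Necessity.* In a length model, restrict attention to the reference chains. In both settings a tour is then a function of $Z$. For any procedure and any set $B$ of outputs,

$$\Pr\nolimits_q(\text{output}\in B)=\sum_n\sum_{z_1,\dots,z_n}b(z_1,\dots,z_n)\prod_{i=1}^nq(z_i), \tag{14}$$

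where the coefficients $b\ge0$ do not depend on $q$. By Fatou's lemma, (14) is lower semicontinuous in $q$.

Suppose $1/\mu$ is estimable and $q_j\to q$ in $\mathcal C$. Take an estimator with accuracy γ and error probability $1/3$. For large $j$, its output under $q_j$ lies within γ of $1/\mu(q)$ with probability greater than $1/2$. It also lies within γ of $1/\mu(q_j)$ with probability at least $2/3$. Hence $|1/\mu(q_j)-1/\mu(q)|\le2\gamma$ for large $j$. As γ is arbitrary, μ is continuous.

Next, suppose that $c$ is a coin with $0<c\le1/\mu$, and expand it as in (14). For each $q$, some term is positive at $q$. That term is at most $1/\mu(q')$ at every $q'\in\mathcal C$, which gives (7).

*Sufficiency.* Number the values of $Z$ by $\mathbb N$, and let $q_n$ be the empirical law. The metric $d$ induces the total variation topology on laws on $\mathbb N$. Put

$$B_n=\Big\{q'\in\mathcal C:\ d(q',q_n)\le\sqrt{\log(4n^3/\alpha)/n}\Big\}.$$

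By Lemma 2, the true law $q$ lies in every $B_n$ with probability at least $1-\alpha$. Stop when $B_n$ is empty or $1/\mu$ varies by at most γ on it. Return a value of $1/\mu$ on $B_n$, or zero if $B_n$ is empty. Almost surely, $B_n$ is eventually contained in any given neighbourhood of $q$. If μ is continuous, this procedure therefore halts, and $1/\mu$ is estimable.

Finally, assume (7). Enumerate the strings $z^1,z^2,\dots$ for which the supremum in (7) is finite, and let $K_j\ge1$ bound the $j$th supremum. Set

$$c(q)=\sum_j2^{-j}K_j^{-1}\prod_iq(z_i^j).$$

Then $0<c\le1/\mu$ on $\mathcal C$. To toss this coin, select $j$ with probability $2^{-j}/K_j$, and return 1 if the next values of $Z$ spell out $z^j$. Return 0 in all other cases.

## E Proof of Theorem 5

(a) By Lemma 2, $\Pr(d(F_n,F)>\varepsilon_n)\le1/(4n^2)$. If $d(F_n,F)\le\varepsilon_n$ and $\xi\ge\omega_F^+(n)$, the rule (8) stops by time $n$. Thus (13) gives

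$$\Pr(N>n)\le\frac1{4n^2}+2\,\omega^+_F(n). \tag{15}$$

Let $G_n\to F$ in $\mathcal C$. Both the means and the truncated means converge. By (4), $\limsup_n\omega_{G_n}(1/n)\le\sum_{t>r}p_t$ for every $r$. Hence $\omega_F^+(n)\to0$, and $N$ is almost surely finite.

Since $\sum_n1/(4n^2)<1/2$, the event that $d(F_n,F)\le\varepsilon_n$ for all $n$ has probability at least $1/2$. It is independent of ξ, and on it $\omega_F(1/N)\le\xi$. Lemma 1 gives (2). The assertion now follows from Theorem 1, (15) and the bound $\mathrm EN^a\le1+\sum_nn^{a-1}\Pr(N>n)$.

(b) Let $G\in\mathcal C$ satisfy $\mathrm{KL}(F\,\|\,G)\le1/n$, and put $Y=\min\{1,N/n\}$. Consider the auxiliary random numbers together with the first $\min\{N,n\}$ tours. Let $f$ and $g$ be their joint densities, with respect to a common measure, under the reference chains of $F$ and $G$. By the chain rule for divergence,

$$\mathrm{KL}(f\,\|\,g)=\mathrm E_F\min\{N,n\}\cdot\mathrm{KL}(F\,\|\,G)\le\mathrm E_FY .$$

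The variable $Y\in[0,1]$ is a function of these data. By the triangle inequality in $L^2$,

$$\big(\sqrt{\mathrm E_GY}-\sqrt{\mathrm E_FY}\big)^2\le\int(\sqrt f-\sqrt g)^2\le\mathrm{KL}(f\,\|\,g)\le\mathrm E_FY .$$

Hence $\mathrm E_GY\le4\,\mathrm E_FY$. Theorem 2 gives $\mathrm E_GY\ge\omega_G(1/n)/2$. Taking the supremum over $G$ proves the first claim. The second follows because $\sum_nn^{a-1}\min\{1,N/n\}$ is at most $N^a$ times a constant depending on $a$.

## F Proof of Corollary 2

In the first two rows of Table 1 the class is uniformly integrable, and in the third μ is constant. So μ is bounded and continuous in each case, and Theorem 5 applies.

*The first two rows.* Markov's inequality gives $\bar G(t)\le Ke^{-bt}$ in the first row and $\bar G(t)\le Kt^{-\kappa}$ in the second, for all $G\in\mathcal C$. Hence $\omega_F^+(n)$ is $O(n^{-1}\log n)$ and $O(n^{1/\kappa-1})$, respectively.

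For the lower bounds, put $\eta=1/(2n)$ and $G=(1-\eta)F+\eta\,\delta_t$. Then $\mathrm{KL}(F\,\|\,G)\le-\log(1-\eta)\le1/n$, and $\omega_G(1/n)\ge\eta t/M$. Because $F$ satisfies the constraint strictly, we can keep $G$ in $\mathcal C$ while taking $t$ of order $\log n$ in the first row and of order $n^{1/\kappa}$ in the second. Thus $\omega^-_F(n)$ has the same order as the upper bound. In the first row, Theorem 5(b) shows that $\mathrm E\min\{N,n\}$ is unbounded. In the second, it shows that $\mathrm EN^{1-1/\kappa}=\infty$.

*The third row.* Let $G\in\mathcal C$ satisfy $d(F,G)\le2\varepsilon_n$. Then $\bar F(t)-\bar G(t)\le4\varepsilon_n\sqrt{\bar F(t)}$. The two means are equal, so

$$\sum_{t>r}\bar G(t)\le\sum_{t>r}\bar F(t)+4\varepsilon_n\sum_{t\le r}\sqrt{\bar F(t)} .$$

Now use $\bar F(t)\le\mathrm E\tau^2/t^2$, and apply (4) with $r=\lceil\sqrt n\,\rceil$. This gives $\omega^+_F(n)=O(n^{-1/2}\log^{3/2}n)$.

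For the lower bound, take $t_1<t_2$ in the support of $F$. Move mass $x=x_0/\sqrt n$ from $t_2$ to $t_1$, and call the result $F'$. Since $\mathrm{KL}(F\,\|\,F')=O(x^2)$, a small fixed $x_0>0$ ensures that this divergence is at most $1/(2n)$. The mean of $F'$ is at most $\mu_0-x$.

For $t>\mu_0$, choose η so that $G=(1-\eta)F'+\eta\,\delta_t$ has mean $\mu_0$. Then $\eta t\ge x$, and $\eta\le1/(4n)$ once $t$ is large. For such $t$, we have $\mathrm{KL}(F\,\|\,G)\le1/n$ and $\omega_G(1/n)\ge x/\mu_0$. Hence $\omega_F^-(n)\ge x_0/(\mu_0\sqrt n)$, and Theorem 5(b) gives $\mathrm EN^{1/2}=\infty$.
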